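# Recovering the Information That Augmented Complete Case Estimators Leave Unused in Normal Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a covariate is right-censored or missing, the augmented complete case (ACC) estimator gains efficiency from a correct model for the probability of observing the covariate given the outcome. We ask how much that model can deliver in linear regression with normal errors and a nonzero slope $\beta_X$. The modeled probability extends to the complex plane, and each of its zeros imposes a moment restriction that no augmentation term expresses. We build estimators from these restrictions and prove that their variances come arbitrarily close to the semiparametric efficiency bound in two designs.

The first design has finite follow-up, a smooth exponentially tilted covariate family, and a condition excluding common zeros. There the bound equals the fully parametric bound for the data without censoring times. We verify the conditions for a truncated normal covariate censored at a fixed time $L$. In that example, with no other covariates and error variance $\sigma^2$, the best ACC-type variance for the slope exceeds the bound by a factor asymptotic to $12\sigma^2/(\beta_XL)^2$ as $L\to0$. The second design has a normal covariate and a probit observation probability. For the logistic probability, which has no zeros, we show that every influence function has the augmented form. Our lower bounds for right-censoring assume a support condition on the event and censoring times.

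**Some Key Words**: censored covariate; entire function; missing not at random; moment restriction; semiparametric efficiency

**Short title**: Beyond augmented complete case estimation

## 1 Introduction

Studies of Huntington disease often relate a symptom score to the time remaining until diagnosis. Most participants are still undiagnosed when follow-up ends, so this time is a *right-censored covariate*. It was censored for 83% of the cohort analyzed by Vazquez et al. (2024). The complete case (CC) estimator is valid if censoring is independent of the score given the covariates, but it then rests on a small part of the cohort.

Vazquez et al. (2024) compared six estimators for this problem under normal errors. They recommend the augmented complete case (ACC) estimator, introduced by Bartlett et al. (2014) for covariates missing not at random. It allows informative censoring and needs one extra model, a binary regression of the observation indicator on fully observed variables. They rank it above the CC estimator in efficiency and below the maximum likelihood estimator (MLE), which needs a model for the covariate distribution.

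Xie and Zhang (2017) and Che et al. (2020) refined the ACC approach through empirical likelihood. Efficiency theory has also been developed for noninformative censoring (Lee et al., 2024), and for informative censoring without the binary regression (Zhang et al., 2025). To our knowledge, the following question has remained open: *under the assumptions that Vazquez et al. make for the ACC estimator, how small can the variance be?*

We answer it for a linear mean with nonzero slope, in two designs. After setting out the model (Section 2), we show that the complex zeros of the binary regression supply new estimating functions (Section 3). In a class of finite follow-up designs, these functions close the whole gap to the parametric MLE that ignores censoring times, and this gap can be arbitrarily large (Section 4.1). In the normal design from which Vazquez et al. simulate, they again account for all remaining information (Section 4.2). A logistic regression has no zeros and supplies nothing beyond augmentation (Section 4.3). Section 5 discusses what the results imply for practice, and the Supplementary Material contains the proofs.

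## 2 Framework for the efficiency comparison

### 2.1 Notation and assumptions

Let
$$Y=m(X,Z)+\epsilon,\qquad m(X,Z)=\beta_XX+\beta_Z^TZ,\qquad \epsilon\sim\mathrm{Normal}(0,\sigma^2),\qquad\beta_X\ne0. \tag{1}$$
The vector $Z$ is always observed and includes an intercept, and $E(ZZ^T)$ is finite and nonsingular. Write $\theta=(\beta_X,\beta_Z,\sigma)$, and let $S^F$ be the score for $\theta$ in the density of $Y$ given $(X,Z)$. We use $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_\sigma$ for the density of $\epsilon$.

We observe $n$ independent copies of one of the following.

- **Right-censoring:** $O^{\rm cens}=(Y,\min(X,C),\Delta,Z)$, where $\Delta=I(X\le C)$ and $\epsilon$ is independent of $(X,C,Z)$.
- **Missingness:** $O^{\rm miss}=(Y,\Delta X,\Delta,Z)$, where $\Delta$ indicates that $X$ is observed and $\epsilon$ is independent of $(X,\Delta,Z)$.

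The ACC estimator adds a model for the observation probability. We take it to be
$$\mathrm{pr}(\Delta=1\mid Y=y,Z=z)=\pi(y,z;\kappa)=G(\kappa_Yy+\kappa_Z^Tz;\nu),\qquad\kappa_Y\neq0. \tag{2}$$
Here $\kappa=(\kappa_Y,\kappa_Z,\nu)$ is unknown, and the shape parameter $\nu$ may be absent. We assume $G=G_1/G_2$, where $G_1(w;\nu)$ and $G_2(w;\nu)$ are entire in $w$, are continuously differentiable in $(w,\nu)$, and satisfy $0<G_1<G_2$ for real $w$. The logistic and probit models qualify. Section 3.1 shows that the true probability is always a ratio of entire functions of $y$.

Let $\mathcal M$ be the model defined by (1) and (2), with no other restriction on the covariates or the censoring. Write $\eta=(\theta,\kappa)\in\mathbb R^d$. We impose three conditions at the true distribution.

- **(A1)** The matrix $E\{\Delta S^F(S^F)^T\}$ is finite and nonsingular, and the components of $\partial\pi(Y,Z;\kappa)/\partial\kappa$ are linearly independent random variables.
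- **(A2)** A $\sqrt n$-consistent estimator $\tilde\eta$ is available, such as the CC estimator together with a binary regression estimator.
- **(A3)** In the right-censored problem, given $Z$, the covariate $X$ has a density, and the distribution of $(X,C)$ has the same null sets as the product of its marginals.

Condition (A3) allows independent censoring and any dependence with a positive copula density.

### 2.2 The ACC class and the efficiency bound

Fix a nonzero vector $a$ and consider estimating $a^T\theta$. Where needed, we pad $a$ with zeros to length $d$. The CC estimating function, the ACC estimating function and the binary regression score all have the form
$$\Delta u(Y,X,Z)+\{\Delta-\pi(Y,Z;\kappa)\}h(Y,Z),\qquad E(u\mid X,Z)=0. \tag{3}$$

Consider any estimator obtained from such functions that has the usual sandwich expansion. This includes the version of Vazquez et al. with the matrix $\Lambda$, as well as empirical likelihood combinations. The mean derivative of (3) in $\theta$ is $-E(\Delta uS^F)$. The influence function for $a^T\theta$ therefore has the form (3) with $E(\Delta uS^F)=a$, whether $\kappa$ is known or estimated.

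Let $V_{\rm AUG}$ be the infimum of the variances of all functions (3) that have square-integrable terms and satisfy this constraint. It bounds the whole ACC class from below, and it is at most the CC variance $V_{\rm CC}$.

A *submodel* is a path in $\mathcal M$ through the truth that is differentiable in quadratic mean, with score $S$, and along which $\eta$ has a derivative $t$. By Le Cam's third lemma, an asymptotically linear estimator with influence function $\psi$ is regular if and only if
$$E(\psi S)=a^Tt\quad\text{for every submodel}; \tag{4}$$
see Bickel et al. (1993, Chapter 3). The efficiency bound $V_{\rm EFF}$ is the infimum of $E\psi^2$ over regular asymptotically linear (RAL) estimators.

## 3 Estimators beyond augmentation

### 3.1 Restrictions from complex zeros

Fix $z$. For $\delta=0,1$, the density of $(Y,\Delta=\delta)$ given $Z=z$ is
$$p_\delta(y)=E\big[I(\Delta=\delta)\,\phi_\sigma\{y-m(X,z)\}\mid Z=z\big].$$
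The integrand is entire in $y$, and it is bounded when $y$ ranges over a compact set. Hence $p_0$, $p_1$ and $p=p_0+p_1$ are entire. Model (2) says that $p_1=\pi p$ on the real line, so the same identity holds in the complex plane. In particular, $p_1$ vanishes wherever $\pi$ does.

Put $y(w)=(w-\kappa_Z^TZ)/\kappa_Y$. For each complex zero $\zeta$ of $G$, we obtain
$$E\big[\Delta\,\phi_\sigma\{y(\zeta)-m(X,Z)\}\mid Z\big]=0. \tag{5}$$
This restricts the covariate values of the complete cases and does not involve their outcomes. No function of the form (3) expresses it. If such a function vanishes when $\Delta=0$, then $h=0$, and its mean given $(X,Z)$ is zero.

### 3.2 Implementing the estimators

A contour integral collects these restrictions without locating the zeros, and it also handles multiple zeros. For $j=0,1,\ldots$, define
$$\Delta\,b(Z)\,\frac1i\oint_{|w|=R}w^j\,\frac{\phi_\sigma\{y(w)-m(X,Z)\}}{G(w;\nu)}\,dw. \tag{6}$$
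The circle must avoid the zeros of $G_1G_2$ at the true $\nu$, which excludes countably many radii. The function (6) is real, by symmetry under conjugation.

Let $\mathcal G$ be the linear span, as functions of the data and $\eta$, of (6) and of
$$\Delta\,b(X,Z)\,k\{(Y-m)/\sigma\}\qquad\text{and}\qquad\{\Delta-\pi(Y,Z;\kappa)\}\,b(Y,Z). \tag{7}$$
Each $b$ is bounded with compact support. Each $k$ is bounded, has a bounded continuous derivative, and has mean zero under $\phi$.

Given a $d$-vector $\mathbf g$ of elements of $\mathcal G$, the *contour estimator* is
$$\hat\eta=\tilde\eta-\Big\{\sum_{l=1}^n\partial\mathbf g(O_l;\tilde\eta)/\partial\eta^T\Big\}^{-1}\sum_{l=1}^n\mathbf g(O_l;\tilde\eta).$$
The update uses only $O^{\rm miss}$, so it is the same in both problems. The coefficients with which a longer list of functions is combined can be fitted by the generalized method of moments (Hansen, 1982).

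**Theorem 1.** *Consider any distribution in $\mathcal M$ at which (A2) holds, the circles in $\mathbf g$ avoid the zeros of $G_1G_2$, and $A=E(\partial\mathbf g/\partial\eta^T)$ is invertible. In both problems, $\hat\eta$ is RAL and*
$$\sqrt n(\hat\eta-\eta)\to\mathrm{Normal}(0,A^{-1}BA^{-T}),\qquad B=E(\mathbf g\mathbf g^T).$$

The proof is in Section S.1. Let $V_{\rm CON}$ be the infimum over $\mathbf g$ of the asymptotic variance of $a^T\hat\theta$. Theorem 1 gives $V_{\rm EFF}\le V_{\rm CON}$.

## 4 Efficiency properties of the estimators

The designs below specify the true distribution at which variances are computed. The analyst assumes only $\mathcal M$.

### 4.1 Finite follow-up

Suppose $Z$ is bounded and the true density of $(X,\Delta)$ given $Z$ belongs to the family
$$f_\delta(x\mid z)\propto r_\delta(x;\rho)\exp(x\gamma^Tz-\lambda x^2),\qquad\lambda>0, \tag{8}$$
normalized over $(x,\delta)$. The parameter $\rho$ ranges over an open set or is absent. Each $r_\delta$ is bounded and has a support free of $\rho$, on which $\log r_\delta$ has a bounded continuous gradient in $\rho$.

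Finite follow-up means that $r_1$ vanishes outside $[0,L]$ and is positive and continuously differentiable in $x$ on $[0,L]$. This allows dropout, provided some participants are followed until time $L$.

Define
$$M_\delta(w;\nu)=\int r_\delta(x;\rho)e^{wx-\nu_0x^2}dx,\qquad\nu=(\nu_0,\rho).$$
By Bayes' rule, (2) holds with $G=M_1/(M_0+M_1)$ and
$$\kappa_Y=\beta_X/\sigma^2,\qquad\kappa_Z=\gamma-\beta_X\beta_Z/\sigma^2,\qquad\nu_0=\lambda+\beta_X^2/(2\sigma^2). \tag{9}$$
The analyst uses this $G$ with $\kappa$ free, and assumes neither (8) nor (9).

Let $V_{\rm MLE}$ be the Cramér–Rao bound for $a^T\theta$ based on $O^{\rm miss}$ in the parametric model (1) and (8), with $(\theta,\gamma,\lambda,\rho)$ unknown.

**Example.** Given a bounded $Z$, let $X$ be $\mathrm{Normal}(\mu^TZ,s^2)$ truncated to $[0,\infty)$, and let $C=L$. Then $r_1=I(0\le x\le L)$ and $r_0=I(x>L)$, and
$$G=1-\Phi(v-d_0)/\Phi(v),\qquad v=w/\sqrt{2\nu_0},\qquad d_0=L\sqrt{2\nu_0}.$$
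We take $\kappa$ to be interior to a compact parameter set. Because $C$ is constant, $V_{\rm MLE}$ is the usual parametric bound for the right-censored data.

**Theorem 2.** *In the finite follow-up design, assume (A1)–(A3), and assume that $M_0$ and $M_1$ have no common complex zero at the true $\nu$. Then, for every $a$ and in both problems,*
$$V_{\rm EFF}=V_{\rm CON}=V_{\rm MLE}.$$
*All these assumptions hold in the Example, for every $L>0$.*

The proof is in Section S.3. It shows that the zeros of $G$ leave the covariate distribution no freedom, to first order, outside the family (8). The next result measures how much of this information the ACC class loses.

**Theorem 3.** *In the Example, let $Z=1$ and let the target be $\beta_X$. Fix $(\theta,\mu,s)$ with $\beta_X\ne0$, and write $\bar\pi=\mathrm{pr}(\Delta=1)$. As $L\to0$, we have $\bar\pi\sim f_X(0)L$, where $f_X$ is the density of $X$, and*
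$$V_{\rm AUG}\sim V_{\rm CC}\sim\frac{12\sigma^2}{\bar\pi L^2},\qquad V_{\rm EFF}=V_{\rm CON}\sim\frac{\beta_X^2}{\bar\pi}.$$

The proof is in Section S.4. Under heavy censoring in this example, the best ACC-type variance has order $\bar\pi^{-3}$, with the same constant as the CC variance. The same assumptions permit order $\bar\pi^{-1}$, and no RAL estimator does better.

### 4.2 Normal event and censoring times

Now suppose
$$X\mid Z\sim\mathrm{Normal}(\mu^TZ,s^2),\qquad\mathrm{pr}(\Delta=1\mid X,Z)=\Phi(\alpha_XX+\alpha_Z^TZ),\qquad\alpha_X\ne0. \tag{10}$$
This design arises when $(X,C)$ given $Z$ is nondegenerate bivariate normal, with linear means, constant covariance matrix, and $\mathrm{cov}(X,C\mid Z)\ne\mathrm{var}(X\mid Z)$. It includes the independent and dependent trivariate normal simulations of Vazquez et al. Model (2) holds with $G=\Phi$. Condition (A1) holds, and probit regression supplies (A2).

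Here the covariate distribution can still vary in infinitely many directions within $\mathcal M$. Nevertheless, the contour functions capture all the information that augmentation misses.

**Theorem 4.** *Assume (10) and (A3), and let the analyst use $G=\Phi$. The following hold in both problems.*

*(a) For every $a$, $V_{\rm EFF}=V_{\rm CON}$.*

*(b) Let $Z=1$ and let the target be $\beta_X$. Write $\bar\pi=\mathrm{pr}(\Delta=1)$, $\mu_\delta=E(X\mid\Delta=\delta)$ and $v_1=\mathrm{var}(X\mid\Delta=1)$. As $\beta_X\to0$ through nonzero values, with the other parameters of (1) and (10) fixed,*
$$V_{\rm AUG}\to\frac{\sigma^2}{\bar\pi v_1}=V_{\rm CC},\qquad V_{\rm EFF}\to\frac{\sigma^2}{\bar\pi v_1+\bar\pi(1-\bar\pi)(\mu_1-\mu_0)^2}.$$

The proof is in Section S.5. Part (b) says that the zeros reveal the mean of $X$ among the incomplete cases. That group then contributes to the slope as if its mean were known.

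Part (a) needs an approximation theorem for entire functions with prescribed zeros. It is a weighted relative of a problem of Newman and Shapiro (1966), for which Belov and Borichev (2017) showed that approximation can fail. We prove the version needed here by dilation, a classical device that they also use.

### 4.3 Logistic probabilities

For the logistic model, $1/G=1+e^{-w}$ is entire and every function (6) vanishes. No other kind of restriction takes their place.

**Theorem 5.** *Let $G$ be logistic, and assume (A3). At any distribution in $\mathcal M$, in both problems, the influence function of every RAL estimator of $a^T\theta$ has the form (3), with both terms integrable.*

The proof is in Section S.6. It uses the fact that exponential tilting shifts a normal density. The same fact underlies the exceptional behavior of the logistic model in the identification results of Miao et al. (2016) for missing outcomes.

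## 5 Discussion

The information in the ACC assumption depends on the complex zeros of the binary regression. We draw three conclusions.

1. **The ACC class can be arbitrarily inefficient within its own model.** The loss in Theorem 3 occurs at every fixed nonzero slope. No choice of augmentation term or weighting matrix removes it.
2. **The ACC assumption can be as strong as a covariate model.** It concerns fully observed variables only, so it appears mild. In the setting of Theorem 2, however, it determines the distribution of $(X,\Delta)$ given $Z$, to first order, up to finitely many parameters.
3. **Right-censoring and missingness have the same bound in the designs studied.** Under (A3), when informative censoring is allowed, no influence function can depend on the observed censoring times.

These results describe a limit and are not yet a recommendation for practice. The contour functions rely on exactly normal errors and on an exactly correct link. Two links can be close on the real line and have very different zeros, so the contour estimators should be expected to be sensitive to misspecification.

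We have shown that the bound is approached by finite choices of $\mathbf g$, and we have not studied how to choose among them from data. The limits in Theorems 3 and 4(b) are taken after $n\to\infty$. The convergence in Theorem 4(b) may require very small slopes, and we claim no material gain at the parameter values simulated by Vazquez et al. Finite-sample behavior remains to be studied.

---

# Supplementary Material

We write $\|\cdot\|$ for the $L^2$ norm at the true distribution, and $D(g)=-E(\partial g/\partial\eta)$. For fixed $z$, define
$$Tq(y)=E\big[\Delta\,q(X,z)\,\phi_\sigma\{y-m(X,z)\}\mid Z=z\big].$$
This function is entire, and for real $y$ we have $Tq(y)/p_1(y)=E(q\mid Y=y,Z=z,\Delta=1)$. The letter $K$ denotes a constant that may change from line to line. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants.

## S.1 Proof of Theorem 1

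The functions (7) have mean zero under $\mathcal M$. By Fubini's theorem and the identity $p_1=\pi p$, the mean of (6) given $Z$ is $b(Z)\,i^{-1}\oint w^jp\{y(w)\}\,dw$. This is zero by Cauchy's theorem.

Near the true $\eta$, every $g\in\mathcal G$ is bounded and has a bounded derivative that is continuous in $\eta$. For (6), this holds because $\beta_X\neq0$ makes the integrand decay at a Gaussian rate in $X$. A Taylor expansion, (A2) and the uniform law of large numbers give
$$\hat\eta-\eta=-A^{-1}n^{-1}\sum_l\mathbf g(O_l;\eta)+o_p(n^{-1/2}).$$
Differentiating $Eg=0$ along a submodel gives
$$E(gS)=D(g)^Tt\qquad\text{for all }g\in\mathcal G. \tag{S.1}$$
Hence $-A^{-1}E(\mathbf gS)=t$, which is (4). The central limit theorem completes the proof. ∎

## S.2 Supporting lemmas

Call $(t,S)$ *compatible* if $t\in\mathbb R^d$, $S$ is a square-integrable function of $O^{\rm miss}$, and (S.1) holds. Compatible pairs form a linear space. Every submodel gives one, with $S$ the score of $O^{\rm miss}$.

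**Lemma 1.** *Assume (A1).*

*(i) The map $D$ takes $\mathcal G$ onto $\mathbb R^d$, and some compatible pair satisfies $a^Tt=\|S\|^2=V_{\rm CON}$.*

*(ii) Let $(t,S)$ be compatible, with all coordinates of $t$ zero except possibly the coordinate $t_Y$ for $\kappa_Y$. Then $S=q(X,Z)$ on $\{\Delta=1\}$ for some $q$. For almost every $z$, the function*
$$\{Tq(y)-t_Y\,y\,p_1'(y)/\kappa_Y\}/\pi(y,z) \tag{S.2}$$
*is entire. If also $t_Y=0$, then $S=Tq(Y)/p_1(Y)$ on $\{\Delta=0\}$.*

*Proof.* (i) The functions of the first type in (7) have $D(g)=(E(gS^F),0)$. Their span is dense among square-integrable functions $\Delta u$ with $E(u\mid X,Z)=0$. Those of the second type have $D(g)=(0,E(b\,\partial\pi/\partial\kappa))$. By (A1), no nonzero vector is orthogonal to all of these, so $D$ is onto.

Any $g$ with $D(g)=a$ can therefore be completed to a vector $\mathbf g$ with invertible $A$, and $g$ is then the influence function of $a^T\hat\theta$. Conversely, the influence function of $a^T\hat\theta$ is always such a $g$. Thus
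$$V_{\rm CON}=\inf\{\|g\|^2:g\in\mathcal G,\ D(g)=a\}.$$

Choose $g_1,\ldots,g_d$ with $D(g_j)$ equal to the $j$th unit vector. Let $S$ be the residual of $\sum a_jg_j$ after projection on the $L^2$ closure of $\ker D$. Then $\|S\|^2=V_{\rm CON}$. Put $t_j=E(g_jS)$, so that $a^Tt=\|S\|^2$. For any $g\in\mathcal G$, the function $g-\sum_jD(g)_jg_j$ lies in $\ker D$ and is orthogonal to $S$. This is (S.1).

(ii) Since $S$ is orthogonal to the functions of the first type in (7), it equals some $q(X,Z)$ when $\Delta=1$.

Next apply (S.1) to (6), using $\partial y(w)/\partial\kappa_Y=-y(w)/\kappa_Y$. Since $b$ is arbitrary, for almost every $z$ the integral of $w^j$ times (S.2) vanishes for all $j$, on each of a sequence of circles with radii tending to infinity. A meromorphic function with this property has no poles. Otherwise, multiplying it by a suitable polynomial would leave exactly one simple pole inside some circle.

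If $t=0$, orthogonality to the second type in (7) gives $E(S\mid Y,Z,\Delta=0)=E(S\mid Y,Z,\Delta=1)$. ∎

**Lemma 2.** *Under (A3), every influence function in the right-censored problem is a function of $O^{\rm miss}$.*

*Proof.* Write $\psi=\psi_0(Y,C,Z)$ on $\{\Delta=0\}$. Bounded perturbations of the distribution of $C$ given $(X,Z,\Delta=0)$ stay in $\mathcal M$ and leave $\eta$ fixed. By (4), $E(\psi\mid X,C,Z)$ therefore depends only on $(X,Z)$ when $C<X$.

Fix a typical $z$ and two typical observed censoring times $c$ and $c'$. By (A3) and Fubini's theorem,
$$\int\{\psi_0(y,c,z)-\psi_0(y,c',z)\}\,\phi_\sigma\{y-m(x,z)\}\,dy=0$$
for almost every $x>\max(c,c')$ under the distribution of $X$ given $z$. These $x$ form a set of positive Lebesgue measure. Since $\beta_X\ne0$, uniqueness of the Laplace transform gives $\psi_0(\cdot,c,z)=\psi_0(\cdot,c',z)$ almost everywhere. ∎

In each submodel used below, the distribution of $(X,\Delta,Z)$ is equivalent to the true one. The submodel extends to the right-censored problem by keeping the distribution of $C$ given $(X,\Delta,Z)$ fixed. By Lemma 2, (4) then holds with the score of $O^{\rm miss}$, which is the conditional mean of the score of $O^{\rm cens}$. The remaining proofs therefore cover both problems while using $O^{\rm miss}$ alone.

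We also use the following representation, obtained by analytic continuation from real $w$:
$$\Phi(-w)=\phi(w)\int_0^\infty e^{-wx-x^2/2}\,dx. \tag{S.3}$$

## S.3 Proof of Theorem 2

### S.3.1 The compatible pairs

By (9), the parametric model (1) and (8) lies in $\mathcal M$ and has coordinates $(\theta,\kappa_Z,\nu)$. It is differentiable in quadratic mean under the stated conditions. Its information matrix is nonsingular, because (S.1) and Lemma 1(i) show that a zero score forces $t=0$. By (4), $V_{\rm EFF}\ge V_{\rm MLE}$.

We claim that every compatible pair is a parametric pair plus a pair $(0,q(Z))$. After subtracting a parametric pair, we may assume that only $t_Y$ can be nonzero, so that Lemma 1(ii) applies.

Fix a typical $z$ and put
$$r(x)=r_1(x;\rho)e^{-\nu_0x^2},\qquad M^q(w)=\int_0^Lq(x,z)r(x)e^{wx}dx.$$
With $w=\kappa_Yy+\kappa_Z^Tz$, the functions $p_\delta(y)$ and $Tq(y)$ equal $M_\delta(w)$ and $M^q(w)$ times one common entire function without zeros. Substituting in (S.2) shows that $(M_0+M_1)H$ is entire, where
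$$H(w)=\frac{M^q(w)-t_Y\,y(w)M_1'(w)}{M_1(w)}.$$
Since $M_0$ and $M_1$ have no common zero, $H$ is entire.

Let $N(w)=\max(1,|e^{Lw}|)$. For any integrable $f$, we have $\int_0^Lf(x)e^{wx}dx=o\{N(w)\}$ uniformly as $|w|\to\infty$. To see this, approximate $f$ in $L^1$ by a smooth function and integrate by parts. It follows that
$$M^q=o(N),\qquad wM_1=r(L)e^{Lw}-r(0)+o(N),\qquad wM_1'=Lr(L)e^{Lw}+o(N). \tag{S.4}$$

Choose $R_l\to\infty$ with $e^{iLR_l}=-1$, and consider the squares $\max(|\mathrm{Re}\,w|,|\mathrm{Im}\,w|)=R_l$. On their horizontal sides, $r(L)e^{Lw}$ and $-r(0)$ are both negative. On their vertical sides, one of these terms dominates the other. Hence $|wM_1|\ge N/K$ on these squares for large $l$, and $H=O(|w|)$ there. By Cauchy's estimates, $H$ is affine.

Along the real axis, (S.4) gives
$$\lim_{w\to-\infty}H(w)/w=0,\qquad\lim_{w\to+\infty}H(w)/w=-t_YL/\kappa_Y.$$
So $t_Y=0$ and $H$ is constant. Then $M^q=HM_1$, which forces $q(x,z)$ to be constant in $x$. By the last part of Lemma 1(ii), $S=q(Z)$ for both values of $\Delta$. This proves the claim.

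Apply the claim to the pair in Lemma 1(i), and write $S=S_{\rm par}+q(Z)$. The two terms are orthogonal, since $E(S_{\rm par}\mid Z)=0$. By the definition of the Cramér–Rao bound,
$$V_{\rm CON}^2=(a^Tt)^2\le V_{\rm MLE}\|S_{\rm par}\|^2\le V_{\rm MLE}V_{\rm CON}.$$
Thus $V_{\rm CON}\le V_{\rm MLE}\le V_{\rm EFF}\le V_{\rm CON}$.

### S.3.2 The assumptions in the Example

A common zero of $M_0$ and $M_1$ would give $\Phi(v)=\Phi(v-d_0)=0$. It suffices to show that each horizontal line contains at most one zero of $\Phi$.

For $\mathrm{Re}\,w\ge0$, the integral in (S.3) has positive real part. Indeed, as a function of $\mathrm{Im}\,w$, that real part is a positive multiple of a normal density convolved with a Cauchy density, or of a normal density if $\mathrm{Re}\,w=0$. So all zeros of $\Phi$ have positive real part. In the right half-plane,
$$\frac{\partial\log|\Phi(-w)|}{\partial\,\mathrm{Re}\,w}=-\mathrm{Re}\,\frac{\phi(w)}{\Phi(-w)}<0.$$
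A zero of $\Phi$ satisfies $\Phi(-w)=1$, which can therefore happen at most once on each horizontal line.

Condition (A3) and the first part of (A1) are immediate. For the second part, parametrize by $d_0$ and the coefficients of $v$, and put $\ell=\phi/\Phi$. A direction in which $\log(1-\pi)$ has zero derivative satisfies
$$(\dot v-\dot d_0)\,\ell(v-d_0)=\dot v\,\ell(v),$$
where dots denote directional derivatives and $\dot v$ is affine in $v$ for fixed $z$. As $v\to\infty$, the ratio $\ell(v)/\ell(v-d_0)$ tends to zero exponentially. Hence $\dot v\equiv\dot d_0$, and then both vanish. Since $E(ZZ^T)$ is nonsingular, the direction is zero.

Finally, $\log\pi\sim-v^2/2$ as $v\to\infty$, and $\log(1-\pi)=d_0v-d_0^2/2+o(1)$ as $v\to-\infty$. These relations identify the coefficient of $y$, then $d_0$, and then $v$. Nonlinear least squares over the compact parameter set is therefore $\sqrt n$-consistent for $\kappa$, which gives (A2). ∎

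## S.4 Proof of Theorem 3

### S.4.1 The ACC class

Write $\beta_0$ for the intercept, $\mu_1=E(X\mid\Delta=1)$ and $v_1=\mathrm{var}(X\mid\Delta=1)$. Then $V_{\rm CC}=\sigma^2/(\bar\pi v_1)$. Put
$$\chi=\epsilon(X-\mu_1)/\sigma^2,\qquad\bar\chi(Y)=E(\chi\mid Y,\Delta=1),\qquad S^*=\Delta\chi+(1-\Delta)\bar\chi(Y).$$
The function $S^*$ is orthogonal to every $(\Delta-\pi)h(Y)$. Also, $\chi$ is the slope component of $S^F$ minus $\mu_1$ times its intercept component. Every $\psi$ in the definition of $V_{\rm AUG}$ therefore satisfies $E(\psi S^*)=E(\Delta u\chi)=1$. The Cauchy–Schwarz inequality gives
$$\bar\pi v_1/\sigma^2\le1/V_{\rm AUG}\le\bar\pi v_1/\sigma^2+E\{\bar\chi(Y)^2\}. \tag{S.5}$$
This argument applies to any design with $Z=1$.

For a smooth positive density $f$ on $[0,L]$, integration by parts gives
$$\int_0^L(x-L/2)f\,dx=\tfrac12\int_0^Lx(L-x)(\log f)'f\,dx.$$
For $L\le1$, the density of $X$ given $(Y=y,\Delta=1)$ has $|(\log f)'|\le K(1+|y|)$. Its mean is therefore within $KL^2(1+|y|)$ of $L/2$. Likewise $|\mu_1-L/2|\le KL^2$.

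Writing $\epsilon=(Y-\beta_0-\beta_X\mu_1)-\beta_X(X-\mu_1)$, we obtain $|\bar\chi(y)|\le KL^2(1+y^2)$. The last term in (S.5) is thus $O(L^4)$. Since $\bar\pi\sim f_X(0)L$ and $v_1\sim L^2/12$, the first assertion follows.

### S.4.2 The bound

By Theorem 2, it suffices to evaluate $V_{\rm MLE}$. Put $U=X/s$, and parametrize by $\log s$ and $\vartheta=(\beta_0,\beta_Xs,\sigma,\mu/s)$. The joint density $f(u,y)$ of $(U,Y)$ depends only on $\vartheta$, and $\Delta=I(U\le L/s)$. The score for $\log s$ is
$$-\Delta\{1+U\,\partial_u\log f(U,Y)\}+(1-\Delta)\frac{(L/s)f(L/s,Y)}{\int_{L/s}^\infty f(u,Y)\,du}=-\Delta+O(L)(1+|Y|),$$
because the normal hazard grows at most linearly.

The scores for $\vartheta$ are bounded by $K(1+Y^2)$ uniformly in $L\le1$. On $\{\Delta=0\}$, they converge to the scores of the marginal density of $Y$. The blocks of the information matrix therefore satisfy
$$I_{ss}=\bar\pi+O(L^2),\qquad I_{s\vartheta}=O(L),\qquad I_{\vartheta\vartheta}\to I_Y,$$
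where $I_Y$ is the information about $\vartheta$ in $Y$ alone.

The marginal density of $Y$ is proportional to $\phi\{(y-\xi)/\tau\}\Phi(c_0+c_1y)$, where
$$\xi=\beta_0+\beta_X\mu,\qquad\tau^2=\sigma^2+\beta_X^2s^2,\qquad c_1=\frac{\beta_Xs}{\sigma\tau}\ne0,\qquad c_0=\frac{\mu\tau}{s\sigma}-c_1\xi.$$
The map from $\vartheta$ to $(\xi,\tau,c_0,c_1)$ has a smooth inverse. Up to additive constants, the scores span $y$, $y^2$, $\ell(c_0+c_1y)$ and $y\,\ell(c_0+c_1y)$. These functions and the constant are linearly independent, because $\ell=\phi/\Phi$ is not rational. So $I_Y$ is nonsingular.

Block inversion shows that the variance bound is asymptotic to $1/\bar\pi$ for $\log s$ and is $O(1)$ for $\vartheta$. Since $\log|\beta_X|=\log|\beta_Xs|-\log s$, we conclude that $V_{\rm MLE}\sim\beta_X^2/\bar\pi$. ∎

## S.5 Proof of Theorem 4

### S.5.1 Submodels that preserve the probit probability

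Fix $z$. After affine changes of $x$ and $y$, we may assume that
$$Y=X+\epsilon,\qquad\sigma=1,\qquad X\sim\mathrm{Normal}(\mu,s^2),$$
$$\mathrm{pr}(\Delta=1\mid X)=\Phi(\alpha_0+\alpha X),\qquad\pi(y)=\Phi(\kappa y),$$
with scalars $\alpha,\kappa>0$. Only $\mu$ and $\alpha_0$ depend on $z$, and they do so affinely. Let $f_\delta$ be the density of $(X,\Delta=\delta)$.

Put $\varrho=s^2/(1+s^2)$. The normal conditioning formula gives $\kappa=\alpha\varrho/\sqrt{1+\alpha^2\varrho}$, or equivalently
$$1/(\varrho-\kappa^2)=1+s^{-2}+\alpha^2. \tag{S.6}$$
Conversely, take any normal distribution for $Y$ whose variance $1+s^2$ satisfies $\varrho>\kappa^2$. Together with $\pi(y)=\Phi(\kappa y)$, it arises from such a design.

Let $e(y)=\exp(\xi y-\varepsilon y^2)$, with $\xi$ rational and $\varepsilon>0$ rational and sufficiently small. The threshold for $\varepsilon$ does not depend on $z$. Then $ep$ is a multiple of a normal density with slightly smaller variance. So $(ep_0,ep_1)$ is a multiple of the pair produced by another design, with the same $\kappa$ and a smaller $\varrho$.

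By (S.6), both $s^{-2}$ and $s^{-2}+\alpha^2$ are strictly larger in the new design. These two quantities are the Gaussian decay rates in the two tails of each $f_\delta$. The ratios of the new densities to the old are therefore bounded. We obtain functions $q_{e,\delta}$, bounded uniformly for $z$ in compact sets, such that
$$\int q_{e,\delta}(x)f_\delta(x)\phi(y-x)\,dx=e(y)p_\delta(y),\qquad\delta=0,1.$$

Multiply the distribution of $(X,\Delta,Z)$ by $1+\tau b(Z)q_{e,\Delta}(X)$ and renormalize, where $b$ is bounded with compact support. For small $|\tau|$, this multiplies $p_0$ and $p_1$ by the same factor. It is therefore a submodel with $\eta$ fixed. Up to centering, its score is $b(Z)S_e$, where
$$S_e=\Delta q_{e,1}(X)+(1-\Delta)e(Y).$$
By (4), every influence function satisfies $E(\psi S_e\mid Z)=0$ for all of these countably many $e$.

### S.5.2 An approximation lemma

**Lemma 3.** *For fixed $z$, consider the square-integrable functions $\Delta q(X)+(1-\Delta)h(Y)$ in which $h=Tq/p_1$ is entire. The functions $S_e$ span a dense subspace of them.*

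*Proof.* In this proof, $y=u+iv$ is complex and $dA$ is area measure.

*Step 1: a norm in the plane.* Put $A_+=1+1/(2s^2)$ and $A_-=A_++\alpha^2/2$. By Mills' ratio, there are constants $l_\pm$ such that
$$\frac{e^{x^2}}{f_1(x)}\asymp\begin{cases}\exp(A_+x^2+2l_+x),&x\ge0,\\(1+|x|)\exp(A_-x^2+2l_-x),&x<0.\end{cases}$$
Define
$$\omega(u)=\begin{cases}\exp\{-(u-l_+)^2/A_+\},&u\ge0,\\(1+|u|)\exp\{-(u-l_-)^2/A_-\},&u<0.\end{cases}$$
Completing the square shows that $\int e^{2ux}\omega(u)\,du\asymp e^{x^2}/f_1(x)$.

The function $e^{y^2/2}Tq(y)$ is a constant multiple of $\int qf_1e^{-x^2/2}e^{xy}dx$. Apply Plancherel's theorem on each vertical line and integrate against $\omega$. Since $Tq=hp\,\Phi(\kappa\,\cdot)$, this gives
$$\int q^2f_1\,dx\asymp\int|h(y)\Phi(\kappa y)|^2\,\Omega_0(y)\,dA,\qquad\Omega_0(y)=e^{\varrho(u^2-v^2)+2\mu u/(1+s^2)}\omega(u). \tag{S.7}$$

*Step 2: removing the zeros from the weight.* Integration by parts in (S.3), together with $\Phi(w)+\Phi(-w)=1$, gives
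$$|\Phi(w)-I(\mathrm{Re}\,w\ge0)|\le K|\phi(w)|/(1+|w|)$$
for all complex $w$. Hence
$$W(y):=I(u\ge0)+\frac{|\phi(\kappa y)|}{1+|y|}\asymp|\Phi(\kappa y)|+\frac{|\Phi'(\kappa y)|}{1+|y|}.$$

Let $B_y$ be the disc with center $y$ and radius $1/(1+|y|)$. Both $W$ and $\Omega_0$ vary by a uniformly bounded factor on $B_y$. The jump in $W$ causes no difficulty, because its second term is bounded below when $|u|\le2$.

The functions $F_y(w)=\Phi[\kappa\{y+w/(1+|y|)\}]/W(y)$ are thus uniformly bounded on the unit disc, and $|F_y(0)|+|F_y'(0)|\ge1/K$. It follows that, uniformly in $y$ and in holomorphic $H$,
$$|H(0)|^2\le K\int_{|w|<1}|HF_y|^2dA.$$
To prove this, suppose instead that $H_l(0)=1$ and $\int|H_lF_{y_l}|^2\to0$. By Montel's theorem, a subsequence of $F_{y_l}$ converges locally uniformly to a function that is not identically zero. On a circle about $0$ that avoids its zeros, $H_l\to0$ uniformly. This contradicts the maximum principle.

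Consequently,
$$|h(y)|^2W(y)^2\Omega_0(y)\le K(1+|y|)^2\int_{B_y}|h\,\Phi(\kappa\,\cdot)|^2\,\Omega_0\,dA.$$
Integrate over $y$ and apply Fubini's theorem. A given point $y'$ lies in $B_y$ only for $y$ in a set of area at most $K/(1+|y'|)^2$, on which $1+|y|\asymp1+|y'|$. Combining the result with $|\Phi(\kappa y)|\le KW(y)$ and (S.7) gives
$$\int q^2f_1\,dx\asymp\int|h|^2\Omega\,dA,\qquad\Omega=\Omega_0\Big\{I(u\ge0)+\frac{e^{-\kappa^2(u^2-v^2)}}{(1+|y|)^2}\Big\}.$$
The norm in the lemma is therefore equivalent to the norm of $h$ in $L^2(\Xi)$, where $\Xi$ is the sum of $\Omega\,dA$ and the measure $p_0(u)\,du$ on the real line.

*Step 3: dilation.* The weight $\Omega$ is a sum of three terms, each supported on a half-plane. Each term is $\exp(-c_1u^2-c_2v^2+c_3u)$ times a constant and powers of $1+|u|$ and $1+|y|$. The pairs $(c_1,c_2)$ are
$$(A_+^{-1}-\varrho,\ \varrho)\quad\text{and}\quad(A_+^{-1}-\varrho+\kappa^2,\ \varrho-\kappa^2)\quad\text{for }u\ge0,$$
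$$(A_-^{-1}-\varrho+\kappa^2,\ \varrho-\kappa^2)\quad\text{for }u<0.$$
All entries are positive, by (S.6) and the identity $1/\varrho=1+s^{-2}$.

Hence $\Omega(\tau y)\le K\Omega(y)$ for $1\le\tau\le2$. The same inequality holds for $p_0$ on the real line, because $p_0$ is positive, continuous and unimodal. A change of variables shows that the dilations $h_r(y)=h(ry)$, $1/2\le r<1$, are bounded in $L^2(\Xi)$. As $r\uparrow1$, they converge to $h$ pointwise, and therefore weakly.

*Step 4: analyticity in $r$.* We show that each $r_0\in[0,1)$ has a complex neighborhood on which the functions $|h_r|^2$ have a common $\Xi$-integrable majorant.

By Step 3, $\log\Omega=-Q+O(1+|y|)$. Here $Q$ is continuous, piecewise quadratic, homogeneous of degree two, and positive away from $0$. The mean value inequality on unit discs gives
$$|h(y)|^2\le\exp\{Q(y)+K(1+|y|)\}. \tag{S.8}$$
For $r$ near $r_0$, we have $Q(ry)\le\tfrac12(1+r_0^2)Q(y)$ for all $y$. This gives the majorant for $\Omega\,dA$. When $r_0=0$, (S.8) also gives it for $p_0\,du$.

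For $r_0>0$, write $\log p_0(u)=-c_+u^2+O(1+u)$ on $u>0$, and take any $c>c_+$. Let $H(y)=\int_0^yh$. The Cauchy–Schwarz inequality gives $|H(u)|^2\le Ke^{cu^2}$ for $u>0$. By (S.8), for a large constant $K_1$, the function $H(y)^2\exp\{-(c-iK_1)y^2\}$ is bounded on both edges of the sector $0\le v\le u$.

This function has order at most two, and the sector has an angle of 45 degrees. By the Phragmén–Lindelöf principle, it is bounded throughout the sector. The reflected sector is treated in the same way.

Cauchy's estimate now shows that, for any $c'>c_+$, we have $|h(y)|^2\le Ke^{c'|y|^2}$ in some narrow sector around the positive axis. Choosing $c'$ with $c'r_0^2<c_+$ gives the majorant on $u>0$. The argument on $u<0$ is identical.

*Step 5: conclusion.* Let $F\in L^2(\Xi)$ be orthogonal to every $e$. Since $\Xi$ has Gaussian tails, we may let $\varepsilon\to0$, extend to all $\xi$ by continuity, and differentiate in $\xi$. Thus $F$ is orthogonal to all polynomials.

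By Step 4, the function $r\mapsto\int h_r\bar F\,d\Xi$ is holomorphic on a connected neighborhood of $[0,1)$. Its Taylor coefficients at $0$ vanish, so it vanishes identically. Step 3 then gives $\int h\bar F\,d\Xi=0$.

Therefore $h$ is in the closed span of the functions $e$. The coefficients can be taken real, because all these functions are real on the real line and $\Xi$ is invariant under conjugation. ∎

### S.5.3 Part (a)

Hold the distribution of $(X,Z)$ fixed and vary $(\theta,\alpha_X,\alpha_Z)$ in (1) and (10). Let $v_*=\mathrm{var}(X\mid Y,Z)$. For fixed $\theta$, the coefficient $\kappa_Y$ is a nonzero multiple of $\alpha_X/\sqrt{1+\alpha_X^2v_*}$. For fixed $(\theta,\alpha_X)$, the coefficient $\kappa_Z$ is an invertible affine function of $\alpha_Z$. This parametric model therefore has $\eta$ as a local coordinate. Let $S_\eta$ be its score.

Take any compatible pair $(t,S)$. The pair $(0,S-t^TS_\eta)$ is also compatible. Since the normal density $p$ has no complex zeros, Lemma 1(ii) gives
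$$S-t^TS_\eta=\Delta q+(1-\Delta)h,\qquad h=Tq/p_1\text{ entire for almost every }z. \tag{S.9}$$
Apply Lemma 3 conditionally on $Z$. By Section S.5.1, every influence function $\psi$ is orthogonal to (S.9). Hence $E(\psi S)=E(\psi\,t^TS_\eta)=a^Tt$.

For the pair in Lemma 1(i), this gives $V_{\rm CON}=E(\psi S)\le\|\psi\|\,V_{\rm CON}^{1/2}$. Thus $V_{\rm EFF}\ge V_{\rm CON}$, and Theorem 1 gives equality. ∎

### S.5.4 Part (b)

Standardize so that the truth has $X\sim\mathrm{Normal}(0,1)$, intercept $\beta_0=0$ and $\sigma=1$. Write $\beta=\beta_X$ and $\pi(y)=\Phi(\kappa_0+\kappa_Yy)$. Put $(c_0,c_1)=(\alpha_Z,\alpha_X)/\sqrt{1+\alpha_X^2}$.

As $\beta\to0$, we have $\kappa_0\to c_0$ and $\kappa_Y/\beta\to c_1\ne0$. Direct integration gives, for complex $\lambda$,
$$E(\Delta e^{\lambda X})=e^{\lambda^2/2}\Phi(c_0+c_1\lambda),\qquad c_1\phi(c_0)=\bar\pi(1-\bar\pi)(\mu_1-\mu_0). \tag{S.10}$$
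Let $J=\bar\pi v_1+\bar\pi(1-\bar\pi)(\mu_1-\mu_0)^2$.

*Lower bounds.* The density of $X$ given $(Y=y,\Delta=\delta)$ is proportional to $f_\delta(x)e^{\beta xy-\beta^2x^2/2}$. Its logarithm has second derivative at most $-1$, so its variance is at most $1$ by the Brascamp–Lieb inequality. The derivative of its mean in $y$ is $\beta$ times that variance. Its mean is therefore $\mu_\delta+o(1)(1+|y|)$.

It follows that $\bar\chi(y)=o(1)(1+y^2)$, and (S.5) gives the limit of $V_{\rm AUG}$.

Next, vary $\beta$ alone, with the distribution of $(X,\Delta)$ fixed. By the same estimate, the score converges in $L^2$ to $\epsilon\{\Delta X+(1-\Delta)\mu_0\}$, which has squared norm $J$. By (4), $\liminf V_{\rm EFF}\ge1/J$.

*Upper bound.* Rescale the pair in Lemma 1(i) so that the slope coordinate of $t$ is $1$. By part (a), $\|S\|^2=1/V_{\rm EFF}$, which is bounded as $\beta\to0$.

Let $\zeta$ be a zero of $\Phi$. One exists by Hadamard's factorization theorem, since $\Phi$ has order two and is not the exponential of a polynomial. It is not real. Define
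$$g_\zeta=\Delta\exp\Big(\lambda X-\frac{\beta^2X^2}{2\sigma^2}\Big),\qquad\lambda=\frac{\beta}{\sigma^2}\Big(\frac{\zeta-\kappa_0}{\kappa_Y}-\beta_0\Big).$$
This is a multiple of the function in (5), so it has mean zero throughout the model.

The function (S.9) is orthogonal to $g_\zeta$ and to every function (3) with square-integrable terms. Hence (S.1) also holds for the explicit unbounded functions used below. Applying it to $\Delta S^F$ and to $(\Delta-\pi)(1,Y)$ shows that $t$ stays bounded, since their derivative matrices in $\theta$ and $\kappa$, respectively, have nonsingular limits.

As $\beta\to0$, we have $\lambda\to\lambda_*=(\zeta-c_0)/c_1\ne0$, and $\|g_\zeta\|$ stays bounded. By (S.10),
$$E(Xg_\zeta)\to c_1e^{\lambda_*^2/2}\phi(\zeta)\ne0.$$
Applying (S.1) to $g_\zeta$ therefore shows that $t^T\partial\lambda/\partial\eta$ is bounded. This derivative equals $\lambda(1/\beta-t_Y/\kappa_Y)+O(1)$, so $t_Y\to c_1$.

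Finally, take $g=\Delta(Y-m)(X-\mu_1)+(\mu_1-\mu_0)(\Delta-\pi)Y$. Then $\|g\|^2\to J$, and by (S.10),
$$E(gS)=D(g)^Tt\to\bar\pi v_1+(\mu_1-\mu_0)c_1\phi(c_0)=J.$$
The Cauchy–Schwarz inequality gives $\liminf\|S\|^2\ge J$. Hence $V_{\rm EFF}\to1/J$. ∎

## S.6 Proof of Theorem 5

Let $F_\delta$ be the subdistribution of $(X,Z)$ on $\{\Delta=\delta\}$. The logistic model states that $p_0=e^{-\kappa_Yy-\kappa_Z^Tz}p_1$. We have
$$e^{-\kappa_Yy}\phi_\sigma(y-m)=e^{-\kappa_Ym+\kappa_Y^2\sigma^2/2}\,\phi_\sigma(y-m+\kappa_Y\sigma^2).$$
By uniqueness of normal deconvolution, the model therefore holds exactly when $F_0$ is obtained from $F_1$ in two steps. First weight by $\exp(-\kappa_Ym-\kappa_Z^Tz+\kappa_Y^2\sigma^2/2)$. Then translate $x$ by $-x_0$, where $x_0=\kappa_Y\sigma^2/\beta_X$.

For any bounded $q$, multiply $F_1$ by $1+\tau q(x,z)$, multiply $F_0$ by $1+\tau q(x+x_0,z)$, and renormalize. This preserves the relation between $F_0$ and $F_1$, so it is a submodel with $\eta$ fixed. Up to centering, its score is
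$$\Delta q+(1-\Delta)E(q\mid Y,Z,\Delta=1).$$

By Lemma 2, an influence function has the form $\psi=\Delta\psi_1(Y,X,Z)+(1-\Delta)\psi_0(Y,Z)$. Put
$$u=\psi_1+\psi_0(1-\pi)/\pi,\qquad h=-\psi_0/\pi.$$
Then $\psi=\Delta u+(\Delta-\pi)h$. Both terms are integrable, because $E\{\Delta|\psi_0|(1-\pi)/\pi\}=E\{(1-\Delta)|\psi_0|\}$.

For the submodels above, (4) reads $E(\Delta uq)=0$ for all bounded $q(X,Z)$. Hence $E(u\mid X,Z,\Delta=1)=0$. Since $Y$ is independent of $\Delta$ given $(X,Z)$, and $u$ may be set to zero where $\mathrm{pr}(\Delta=1\mid X,Z)=0$, this is (3). ∎
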